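# CONVERGENCE OF NEWTON'S METHOD FOR THE POLAR DECOMPOSITION—BY A GEOMETRIC SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Higham's theorem that, for a nonsingular square matrix $A$ and in exact arithmetic, the iteration $X_0=A$, $X_{k+1}=\frac12(X_k+X_k^{-*})$ converges quadratically to the unitary polar factor of $A$. The matrix $A$ is expanded in a geometric series, and a Newton step is seen to delete the odd powers. The nonsingularity of the iterates, their limit and all three of the original error bounds follow in a few lines. The two bounds that involve singular values are shown to be equalities in the 2-norm.

**Key words.** polar decomposition, Newton's method, geometric series, Cayley transform

**AMS(MOS) subject classifications.** 65F25, 65F30

## 1. Introduction.

A nonzero complex number is a number of modulus one times a positive number. Nonsingular matrices factorise in the same way.

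THEOREM 1.1. *Polar Decomposition. Each nonsingular $A\in\mathbb C^{n\times n}$ can be written in exactly one way as $A=UH$ with $U$ unitary and $H$ Hermitian positive definite.*

This is classical [4, Chap. 8]: necessarily $H=(A^*A)^{1/2}$, and $U=AH^{-1}$ is then unitary.

Higham [3, Thm. 3.1] proved that repeatedly averaging a nonsingular matrix with its inverse conjugate transpose yields $U$ in the limit, and he gave three error bounds. His proof uses the singular value decomposition to separate the iteration into $n$ scalar ones. Convergence can also be deduced from that of the matrix sign iteration [4, Thms. 5.6, 8.13]. Liesen [6] has given a further analysis, based on Pták's nondiscrete induction.

These proofs first establish that the iterates keep a certain form, and then derive and analyse a recurrence for some measure of the error. We replace both stages by one observation. For $|c|<1$ the series

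$$1+2c+2c^2+2c^3+\cdots\qquad\text{and}\qquad 1-2c+2c^2-2c^3+\cdots$$

are reciprocals, and their mean is the first series with $c^2$ in place of $c$. The underlying change of variable goes back to Schröder [8] and Cayley [2], and the resulting formula for the iterates is known. Our contribution is the shorter route to the theorem.

In § 2 we set up the matrix series, using only the spectral theorem for Hermitian matrices. In § 3 we prove Higham's theorem in full, and then use the same series to find the exact error and to treat optimal scaling. In § 4 the argument is compared, step by step, with earlier ones.

## 2. Properties of a geometric series.

For a nonsingular $X\in\mathbb C^{n\times n}$ with singular values $\sigma_1(X)\ge\cdots\ge\sigma_n(X)$, write $X^{-*}=(X^{-1})^*$ and

$$\theta(X)=\max_{1\le i\le n}\left|\frac{\sigma_i(X)-1}{\sigma_i(X)+1}\right|.$$

Let $\mathcal C$ be the set of Hermitian $C\in\mathbb C^{n\times n}$ with $\|C\|_2<1$. This set is closed under negation and squaring. Fix a unitary matrix $U$ and define

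$$F(C)=U(I+C)(I-C)^{-1}=U(I+2C+2C^2+2C^3+\cdots),\qquad C\in\mathcal C. \tag{2.1}$$

LEMMA 2.1. *The matrices $F(C)$, $C\in\mathcal C$, are precisely the nonsingular matrices with unitary polar factor $U$. If $X=F(C)$, then*

(i) $\theta(X)=\|C\|_2$,

(ii) $X^{-*}=F(-C)=UX^{-1}U$,

(iii) $X-U=(X+U)C$.

*Proof.* The formulae $s=(1+c)/(1-c)$ and $c=(s-1)/(s+1)$ define mutually inverse maps between $-1<c<1$ and $s>0$. Applied to eigenvalues, they show that $K=(I+C)(I-C)^{-1}$ runs through the Hermitian positive definite matrices as $C$ runs through $\mathcal C$. This gives the first assertion. It also gives (i), because the singular values of $X=UK$ are the eigenvalues of $K$. All three matrices in (ii) equal $UK^{-1}$. Both sides of (iii) equal $2U(C+C^2+\cdots)$. □

## 3. Convergence of the Newton method.

**3.1. Deleting the odd powers.** Let $A=UH\in\mathbb C^{n\times n}$ be the polar decomposition of a nonsingular matrix, and let

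$$X_0=A,\qquad X_{k+1}=\tfrac12\left(X_k+X_k^{-*}\right),\quad k\ge0. \tag{3.1}$$

By Lemma 2.1, $A=F(C_0)$ for some $C_0\in\mathcal C$. By (ii), a step of (3.1) takes $F(C)$ to

$$\tfrac12\bigl(F(C)+F(-C)\bigr)=U(I+2C^2+2C^4+\cdots)=F(C^2). \tag{3.2}$$

Hence

$$X_k=F(C_k),\qquad C_k=C_0^{2^k}. \tag{3.3}$$

So every $X_k$ exists and is nonsingular, and $X_k\to F(0)=U$ because $C_k\to0$.

The error has the two expressions

$$X_{k+1}-U=\tfrac12(X_k-U)X_k^{-1}(X_k-U)=(X_{k+1}+U)\,C_k^2. \tag{3.4}$$

Indeed, the middle member multiplies out to $\frac12(X_k+UX_k^{-1}U)-U$, which is $X_{k+1}-U$ by (ii). The last member is $X_{k+1}-U$ by (iii). Now take norms in (3.4), noting from (i) that $\theta(X_k)=\|C_k\|_2=\|C_0\|_2^{2^k}=\theta(A)^{2^k}$. This completes the proof of the theorem.

THEOREM 3.1 (Higham [3]). *If $A\in\mathbb C^{n\times n}$ is nonsingular, with unitary polar factor $U$, then the matrices $X_k$ in* (3.1) *are all nonsingular and converge to $U$. For every $k\ge0$,*

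$$\|X_{k+1}-U\|_2\le\tfrac12\|X_k^{-1}\|_2\,\|X_k-U\|_2^2, \tag{3.5}$$

$$\|X_{k+1}-U\|_2\le\|X_{k+1}+U\|_2\;\theta(X_k)^2, \tag{3.6}$$

$$\|X_{k+1}-U\|_2\le\|X_{k+1}+U\|_2\;\theta(A)^{2^{k+1}}. \tag{3.7}$$

These are the bounds (3.8)–(3.10) of [3]. The rest of this section consists of by-products, which the proof does not need.

**3.2. The exact error.** For $k\ge1$ the matrix $C_k$ is positive semi-definite, with largest eigenvalue $t_k=\theta(A)^{2^k}$. From (2.1),

$$X_k+U=2U(I-C_k)^{-1},\qquad X_k-U=2UC_k(I-C_k)^{-1}.$$

The functions $1/(1-c)$ and $c/(1-c)$ are nonnegative and increasing on $[0,1)$, so the 2-norms of both matrices are attained at the eigenvalue $t_k$.

COROLLARY 3.2. *Under the hypotheses of Theorem* 3.1, *for $k\ge1$ and $t_k=\theta(A)^{2^k}$,*

$$\|X_k+U\|_2=\frac{2}{1-t_k},\qquad \|X_k-U\|_2=\frac{2t_k}{1-t_k}.$$

*In particular,* (3.6) *and* (3.7) *are equalities for every $k\ge0$.*

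For example, $A=\operatorname{diag}(3,\frac12)$ has $U=I$ and $\theta(A)=\frac12$, and the errors in $X_1,X_2,X_3$ are $\frac23,\frac2{15},\frac2{255}$. An exact expression for $\|X_k-U\|_2$, $k\ge 1$, in terms of the iterates of a scalar function, was obtained earlier by Liesen [6, Thm. 3.2].

**3.3. Optimal scaling.** The bound of [3, § 3.3] for the optimally scaled iteration also follows from (3.2). Suppose that before each step $X_k$ is multiplied by $\gamma_k=(\sigma_1(X_k)\sigma_n(X_k))^{-1/2}$.

Assume inductively that $X_k$ is nonsingular with unitary polar factor $U$. Put $r=\kappa_2(X_k)^{1/2}$, where $\kappa_2=\sigma_1/\sigma_n$. The extreme singular values of $\gamma_kX_k$ are $r$ and $1/r$, so Lemma 2.1 gives

$$\gamma_kX_k=F(C),\qquad \|C\|_2=\tau=\frac{r-1}{r+1}.$$

Thus $X_{k+1}=F(C^2)$. This matrix is again nonsingular with unitary polar factor $U$, and its singular values lie between $1$ and

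$$\frac{1+\tau^2}{1-\tau^2}=\frac12\left(r+\frac1r\right)\le r.$$

Hence $\kappa_2(X_{k+1})\le\kappa_2(X_k)^{1/2}$ for every $k$, and so $r\le\kappa_2(A)^{1/2^{k+1}}$ at step $k$. Since $\tau$ increases with $r$, Lemma 2.1(iii) yields

$$\|X_{k+1}-U\|_2\le\|X_{k+1}+U\|_2\left(\frac{\kappa_2(A)^{1/2^{k+1}}-1}{\kappa_2(A)^{1/2^{k+1}}+1}\right)^2,$$

which is [3, (3.15)].

## 4. Relation to earlier proofs.

The shortest earlier argument known to us is the standard one for the sign iteration of Roberts [7], as given in [4, Thm. 5.6]. For a fair comparison we specialise it to the positive definite matrix $H$, which removes the complications of general matrices. It then has four steps.

(a) Show by induction that $X_k=UH_k$, where $H_{k+1}=\frac12(H_k+H_k^{-1})$ and each $H_k$ is positive definite. This ensures that $H_k$ and $H_k+I$ can be inverted.

(b) Complete two squares: $H_{k+1}\pm I=\frac12H_k^{-1}(H_k\pm I)^2$.

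(c) Divide one identity by the other to find that $G_k=(H_k-I)(H_k+I)^{-1}$ satisfies $G_{k+1}=G_k^2$. A second induction gives $G_k=G_0^{2^k}$.

(d) Solve for $H_k$ in terms of $G_k$ and pass to the limit.

The proof in [3, § 3.2] follows the same pattern for each singular value, with a change of basis before and after. Liesen's proof [6, § 3.1] also uses the singular value decomposition, together with a theorem of Potra and Pták and a lemma comparing two maxima.

In our proof of convergence the cancellation (3.2) replaces (a), (b) and (c). There is one induction instead of two. No separate argument is needed to show that the iteration can be continued, because $\|C\|_2<1$ implies $\|C^2\|_2<1$. No quotient of error expressions is formed, and the change of variable in (d) is made at the outset. Of (b), only the identity with the minus sign remains, as the first equality in (3.4). It is taken from [3] and is used solely for (3.5). Every one of these arguments needs a statement like Lemma 2.1(i) in order to express the error through singular values.

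The infinite series conceals no work. Over the common denominator $I-C^2$, equation (3.2) is just $(I+C)^2+(I-C)^2=2(I+C^2)$.

Formula (3.3) is the polar form of the expression reached at the end of step (d), so it is not new. Nor is the idea of taking the even part of a series: it underlies the functional description of cyclic reduction [1], whose connection with Newton-type averaging iterations is described in [5, § 5.1]. We have not seen it used to prove Theorem 3.1.

## 5. Conclusions.

For nonsingular $A$ and in exact arithmetic, iteration (3.1) acts on the expansion $A=U(I+2C_0+2C_0^2+\cdots)$ by discarding terms. After $k$ steps, exactly the powers divisible by $2^k$ remain. This description shows at once that the iterates exist and converge to $U$. With the one-line identity (3.4) it gives all the bounds of Higham's theorem. The effect of rounding errors has not been considered.
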